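# Optimal order evaluation of unbounded operators with a prescribed number of inversions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stable evaluation of a closed, densely defined Hilbert space operator $L$ from data with known error level $\delta$, when at most $m$ of the operators $I+\alpha L^*L$ may be inverted. An iteration with an *a posteriori* stopping scheme attains the optimal order $\delta^{2\mu/(2\mu+1)}$ under every Hölder source condition, without knowledge of the exponent $\mu$. For each $m$ we determine all exponents with which the work of an order optimal method can grow. The lower bounds concern deterministic methods that treat $L$ as a black box, in the worst case over $L$. On the range $\mu>1/2$ the least common exponent is $1/(2^{m+2}-4)$, so that one inversion and $O(\delta^{-1/4})$ linear solves suffice.

## 1. Introduction

Differentiating a measured function, like solving an equation of the first kind, amounts to applying an unbounded operator $L$ to a vector that is known only up to an error $\delta$. The data usually lie outside the domain of $L$ and must first be smoothed. The standard smoothers are built from the operators $(I+\alpha L^*L)^{-1}$, and they incur two kinds of cost. Each new value of $\alpha$ requires an *inversion*, in practice a matrix factorization. Each application of an inverse that is already available is a much cheaper *solve*.

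Groetsch [3] showed that one inversion, used repeatedly and monitored by the discrepancy principle, gives orders of convergence approaching $O(\delta)$ for very smooth vectors. His orders fall short of the optimal ones and require a smoothness index $\mu>1/2$. General regularization theory removes these defects, and conjugate gradients reduce the number of solves to $O(\delta^{-1/(2\mu+1)})$. At the other extreme, iterated Tikhonov regularization needs only $O(\log(1/\delta))$ solves, but inverts a new operator for each of them.

This note determines the tradeoff between the two costs when $\mu$ is unknown. We give a method with $m$ inversions that has optimal order for every $\mu>0$ and converges on the whole domain of $L$. On the range $\mu>1/2$ of [3], it needs $O(\delta^{-1/4})$ solves with one inversion, $O(\delta^{-1/12})$ with two, and $O(\delta^{-1/28})$ with three. The corresponding worst case exponent for conjugate gradients is $1/2$.

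We then prove that our family of methods exhausts the work exponents attainable by deterministic black box methods of optimal order. If $\mu$ ranges over a compact interval of positive length in $(0,\infty)$ and the inversions are not limited, the least work is of exact order $\log\log(1/\delta)$. To our knowledge this tradeoff and the lower bounds are new.

## 2. An iterative method

Let $L:\mathcal D(L)\subseteq H_1\to H_2$ be closed and densely defined. We seek $Lx$, given $x^\delta$ with $\|x-x^\delta\|\le\delta\le1/4$. Write
$$|L|=(L^*L)^{1/2},\qquad \widetilde L_\alpha=(I+\alpha L^*L)^{-1},\qquad \widehat L_\alpha=(I+\alpha LL^*)^{-1},\qquad \widetilde L=\widetilde L_1 .$$
Throughout, $\Lambda=\log_2(1/\delta)$ and $q=2\mu+1$. Smoothness is measured by the sets
$$\mathcal M_{\mu,\rho}=\{\widetilde L^\mu w:\ w\in\mathcal D(L),\ \|w\|^2+\|Lw\|^2\le\rho^2\}=\{\widetilde L^{q/2}v:\ \|v\|\le\rho\},$$
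which decrease as $\mu\ge0$ increases.

Morozov [10] approximates $Lx$ by $L\widetilde L_\alpha x^\delta$, whose order cannot exceed $\delta^{2/3}$ in general [4]. The method of [3] is
$$x_{n+1}^\delta=x_n^\delta+\beta_{n+1}\widetilde L(x^\delta-x_n^\delta),\qquad x_0^\delta=0,\tag{1}$$
stopped as soon as $\|x^\delta-x_n^\delta\|<\tau\delta$, where $\tau>1$. For $x\in\mathcal M_{\mu,\rho}$, Theorem 4.1 of [3] bounds the error by $O(\delta^{(2\mu-1)/(2\mu)})$ if $1/2<\mu\le1$, and by $O(\delta^{\mu/(\mu+1)})$ if $\mu\ge1$.

The recursion (1) is a Landweber iteration for the embedding of $\mathcal D(L)$, with its graph norm, into $H_1$. Known results therefore give the optimal order $\delta^{2\mu/(2\mu+1)}$ after $O(\delta^{-2/q})$ steps with $\beta_n=1$, and after $O(\delta^{-1/q})$ conjugate gradient steps; see [11] and [1, Chapters 6 and 7]. We claim no novelty for this order as such. Methods that change $\alpha$ at every step are analyzed in [5], [7] and, in rational Krylov form, in [9]. The repeated use of a few poles to approximate a *given* operator function is also well established [2], [6]. In our problem the appropriate function depends on the unknown smoothness and has to be learned from the solves themselves.

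By a *method* we mean a deterministic procedure that receives $\delta$ and $x^\delta$ and returns a vector in $H_2$. It has access to $L$ only through *calls*. A call applies one of $\widetilde L_\alpha$, $\widehat L_\alpha$, $L$, $L^*$ to a vector of the method's choice, or reports that the vector is outside the domain. Calls may depend arbitrarily on earlier results. We allow any $\alpha>0$ and, in complex spaces, any $\alpha\notin(-\infty,0]$. The *work* is the number of calls, and the *number of inversions* is the number of distinct values of $\alpha$ used.

Our method imitates many inversions by polynomials in one, by means of the Fejér kernel. Let
$$V_0=0,\quad V_1=1,\quad V_{n+1}(t)=2(2t-1)V_n(t)-V_{n-1}(t)+2,\qquad G_n(t)=tV_n(t)/n^2 .$$
Then $V_n(\cos^2\theta)=\sin^2n\theta/\sin^2\theta$. The polynomial $G_n$ has degree $n$, with $G_n(0)=0$ and $G_n(1)=1$. For integers $k,l$ and $s\ge0$ put $n=2^{|k-l|}$, $t=(1+4^{-l}s^2)^{-1}$ and
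$$\phi_{k,l}(s)=\begin{cases}G_n(t),&k\le l,\\ 1-G_n(1-t),&k>l.\end{cases}$$
The operator $\phi_{k,l}(|L|)$ maps into $\mathcal D(L^*L)$. Applying it takes $2^{|k-l|}$ solves with the single parameter $\alpha=4^{-l}$.

**Lemma 2.1.** *For $s>0$ we have $0\le\phi_{k,l}(s)\le\min(1,4^k/s^2)$ and $1-\phi_{k,l}(s)\le s^2/4^k$.*

*Proof.* For $0<\theta<\pi/2$ we have $G_n(\cos^2\theta)=c^2$, where
$$c=\frac{\sin n\theta}{n\tan\theta}=\frac1{2n}\sum_{j=0}^{n-1}\big(\cos(n-2j)\theta+\cos(n-2j-2)\theta\big).$$
Hence $c^2\le\min(1,(n\tan\theta)^{-2})$ and $1-c^2\le2(1-c)\le n^2\theta^2\le(n\tan\theta)^2$. If $k\le l$, take $\tan\theta=s/2^l$, so that $t=\cos^2\theta$ and $n\tan\theta=s/2^k$. If $k>l$, take $\tan\theta=2^l/s$, so that $1-t=\cos^2\theta$ and $n\tan\theta=2^k/s$. □

A *trial at level* $k\ge1$ *with node* $l$ consists of $p_k=\lceil\Lambda/k\rceil$ steps of the following analogue of (1):
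$$u_{j+1}=u_j+\phi_{k,l}(|L|)(x^\delta-u_j),\qquad u_0=0.\tag{2}$$
It takes $p_k2^{|k-l|}$ solves. Suppressing $l$ in the notation, we write its result as
$$x_k^\delta=(I-r_k(|L|))x^\delta,\qquad r_k=(1-\phi_{k,l})^{p_k}.$$
Since $1-r_k\le\min(1,p_k\phi_{k,l})$, Lemma 2.1 gives
$$0\le r_k(s)\le\min(1,2^{-k}s)^{2p_k},\qquad s(1-r_k(s))\le\sqrt{p_k}\,2^k,\tag{3}$$
whichever node is used.

## 3. A posteriori stopping scheme

Fix $\tau>1$. A trial is *accepted* if $\|x^\delta-x_k^\delta\|<\tau\delta$, and *rejected* otherwise. Choose a lowest level $k_0\ge1$ and a nonempty set $\mathcal N$ of at most $2^m-1$ integers $l\ge k_0$, the nodes. Let $d(k)=\operatorname{dist}(k,\mathcal N)$.

Start with $k_-=k_0-1$ and $k_+=\infty$, and call an integer $k$ *open* if $k_-<k<k_+$. Repeat the following as long as there is an open level.

1. If some node is open, let $k$ be a median of the open nodes. Otherwise let $k$ be an open level for which $d(k)$ is least.
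2. Carry out the trial at level $k$ with a nearest node. Set $k_+=k$ if it is accepted, and $k_-=k$ if it is rejected.

The output is $y^\delta=Lx^\delta_{k_+}$. By (3) and dominated convergence, all sufficiently high levels are accepted, so the scheme terminates. Its first stage is the familiar bisection for the discrepancy principle. We do not need the discrepancy to be monotone in $k$.

In the next two lemmas, $x=\widetilde L^{q/2}v$ with $q\ge1$ and $\|v\|\le\rho$.

**Lemma 3.1.** *If a trial at level $k$ is accepted, then*
$$\|Lx-Lx_k^\delta\|\le\|r_k(|L|)v\|^{1/q}\big((\tau+1)\delta\big)^{1-1/q}+\sqrt{p_k}\,2^k\delta .$$

*Proof.* With $R=r_k(|L|)$ we have
$$x-x_k^\delta=Rx+(I-R)(x-x^\delta),\qquad \|Rx\|\le\|Rx^\delta\|+\delta\le(\tau+1)\delta.$$
The moment inequality gives
$$\|LRx\|\le\|\widetilde L^{(q-1)/2}Rv\|\le\|Rv\|^{1/q}\|Rx\|^{1-1/q}.$$
The remaining term is bounded by (3). □

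**Lemma 3.2.** *There are numbers $\varepsilon_k\le\rho$, depending only on $L$, $v$ and $q$ and decreasing to zero, with the following property. If $\rho\delta<\tau-1$ and a trial at level $k$ is rejected, then*
$$2^{kq}\le\frac{\varepsilon_k}{(\tau-1)\delta}.$$

*Proof.* Rejection implies $\|r_k(|L|)x\|\ge(\tau-1)\delta$. Put $\langle s\rangle=(1+s^2)^{1/2}$. If $2p_k\le q$, then (3) gives
$$r_k(s)\langle s\rangle^{-q}\le2^{-2kp_k}\le\delta^2.$$
This would imply $\tau-1\le\rho\delta$. Hence $2p_k\ge q+\sigma$, where $q+\sigma$ is the least even integer greater than $q$. Now (3) gives
$$r_k(s)\langle s\rangle^{-q}\le2^{-kq}\psi_k(s),\qquad \psi_k(s)=\min(1,2^{-k}\langle s\rangle)^\sigma .$$
Take $\varepsilon_k=\|\psi_k(|L|)v\|$, which tends to zero by dominated convergence. □

**Lemma 3.3.** *The scheme makes at most $m$ trials at nodes and uses at most $m$ inversions. Suppose that $k^*\ge k_0$ and that every rejected level is at most $k^*-1$. Then the final level is at most $k^*$, and the levels tried outside $\mathcal N$ satisfy*
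$$\sum2^{d(k)}\le4\cdot2^D,\qquad D=\max_{k_0\le k\le k^*}d(k).$$

*Proof.* Each trial at a node reduces the number of open nodes from $n$ to at most $\lfloor n/2\rfloor$. So there are at most $m$ such trials. After them, each of $k_-$, $k_+$ is a node that has been tried or still has its initial value, and no node lies between them. A nearest node to any remaining open level has therefore been inverted already.

The inequality $k_-+1\le k^*$ holds throughout, and $k_+=k_-+1$ at the end. While the scheme runs, $k_-+1$ is open. Thus every level chosen outside $\mathcal N$ has $d(k)\le d(k_-+1)\le D$. These levels are distinct and lie in one gap of $\mathcal N$, where $d$ takes each value at most twice. □

For a nonempty finite set $\Xi\subset[0,1]$ define
$$\gamma_\Xi(\mu)=\max\Big\{\operatorname{dist}(\xi,\Xi):\ 0\le\xi\le\frac1{2\mu+1}\Big\}.\tag{4}$$

**Theorem 3.1.** *Let $\Xi\subset[0,1]$ be nonempty with at most $2^m-1$ points. Choose*
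$$k_0=\lceil\log_2\Lambda\rceil,\qquad \mathcal N=\{\max(k_0,\lceil\xi\Lambda\rceil):\ \xi\in\Xi\}.$$
*The scheme then uses at most $m$ inversions. For every $\mu\ge0$ and $\rho>0$,*
$$\|Lx-y^\delta\|=O\big(\delta^{2\mu/(2\mu+1)}\big),\qquad \text{work}=O\big(\delta^{-\gamma_\Xi(\mu)}\big)\qquad(\delta\to0),$$
*uniformly in $L$, $x\in\mathcal M_{\mu,\rho}$ and $\|x-x^\delta\|\le\delta$. For fixed $L$ and $x\in\mathcal M_{\mu,\rho}$ the error is $o(\delta^{2\mu/(2\mu+1)})$. In particular, $y^\delta\to Lx$ for every $x\in\mathcal D(L)$.*

*Proof.* For small $\delta$, Lemma 3.2 allows us to apply Lemma 3.3 with
$$k^*=\max\Big\{k_0,\ 1+\frac1q\log_2\frac{\rho}{(\tau-1)\delta}\Big\}=\frac\Lambda q+O(1).\tag{5}$$
The final level $k$ thus satisfies $2^k=O(\delta^{-1/q})$. Distinguishing the cases $k\ge\Lambda/(2q)$ and $k<\Lambda/(2q)$, we find
$$\sqrt{p_k}\,2^k\le\sqrt{2q+1}\,2^k+\sqrt{\Lambda+1}\,\delta^{-1/(2q)}.\tag{6}$$
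The uniform error bound follows from Lemma 3.1.

Now fix $L$ and $x$. Since $k\ge k_0\to\infty$, (3) gives $\|r_k(|L|)v\|\to0$. Either $k=k_0$ or the level $k-1\ge k_0$ was rejected. Hence
$$2^k\le\max\Big\{2\Lambda,\ 2\Big(\frac{\varepsilon_{k_0}}{(\tau-1)\delta}\Big)^{1/q}\Big\}=o(\delta^{-1/q}).$$
Lemma 3.1 and (6) give the improved bound.

It remains to count the calls. Put $\gamma=\gamma_\Xi(\mu)>0$. For $k\ge k_0$ we have $d(k)\le\operatorname{dist}(k,\Lambda\Xi)+1$, so (5) gives $D\le\gamma\Lambda+O(1)$. The trials at nodes cost at most $m(\Lambda+1)$ solves, and the output requires one more call.

Let $\xi_1=\min\Xi$, and note that $\xi_1\le\gamma$. Put $b=\xi_1$ if $\xi_1>0$, and $b=\gamma/2$ otherwise. For $k>b\Lambda$ we have $p_k\le1+1/b$. By Lemma 3.3, the trials at such levels outside $\mathcal N$ cost $O(\delta^{-\gamma})$.

For $k_0\le k\le b\Lambda$ we use $p_k\le\Lambda+1$. If $\xi_1>0$, then $d(k)\le\gamma\Lambda-k+1$, and these levels cost at most
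$$2(\Lambda+1)\delta^{-\gamma}\sum_{k\ge k_0}2^{-k}\le8\delta^{-\gamma}.$$
If $\xi_1=0$, then $d(k)\le k+1$, and they cost at most $4(\Lambda+1)\delta^{-\gamma/2}$. □

The choice $m=1$, $\Xi=\{0\}$ reproduces the conjugate gradient exponent $1/(2\mu+1)$. We show next that the functions (4) describe everything that can be achieved.

## 4. A lower bound for the work

From now on $H_1$ and $H_2$ are fixed, separable and infinite dimensional. We construct an operator while the method is running. This is the resisting oracle technique of Nemirovsky and Yudin [13], applied to linear equations in [12]. The additional difficulty here is that the method chooses its inversions adaptively. We shall move an eigenvalue away from each new inversion, and hide the move in the noise so that all earlier answers remain exactly true.

The first lemma says that a rational function is nearly constant far from its poles. Its proof uses the classical device of cancelling the poles by a Blaschke product. Let $\chi_R$ be the probability measure $R\,ds/(\pi(R^2+s^2))$ on $\mathbb R$.

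**Lemma 4.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $T\ge4$, $n\ge1$ and $0<a_-\le a_+$. Let $F$ be a rational function, bounded on $\mathbb R$, with at most $n$ poles in each of the upper and lower half-planes, counted with multiplicity. Suppose that no pole has modulus in $[a_-/(8nT),\,8nTa_+]$. Then there is a number $F_0$, equal to zero if $F$ is odd, such that*
$$|F(a)-F_0|\le\frac{C_0}T\int|F|\,d(\chi_{a_-/T}+\chi_{Ta_+})\qquad(a_-\le a\le a_+).$$

*Proof.* Let $B(z)=\prod(z-\zeta)/(z-\bar\zeta)$, the product being over the poles $\zeta$ in the upper half-plane. On the annulus $a_-/T\le|z|\le2Ta_+$, each factor has modulus at least
$$\frac{1-1/(4n)}{1+1/(4n)}\ge1-\frac1{2n}.$$
Hence $|B|\ge1/2$ there. The function $FB$ is bounded and analytic in the upper half-plane, and $|B|=1$ on $\mathbb R$. Poisson's formula and the same argument in the lower half-plane give
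$$|F(z)|\le\frac2\pi\int|F(s)|\frac{|\operatorname{Im}z|}{|z-s|^2}\,ds\tag{7}$$
for nonreal $z$ in the annulus.

Let $R$ be $a_-/T$ or $Ta_+$. Consider the area integral of $|\operatorname{Im}z|/|z-s|^2$ over $R\le|z|\le2R$. If $|s|\le4R$, it is at most the integral of $1/|z-s|$ over $|z-s|\le6R$, which is $12\pi R$. If $|s|>4R$, it is at most $24\pi R^3/s^2$. In both cases it is bounded by an absolute multiple of $R^3/(R^2+s^2)$. By (7), there is a circle about $0$ with radius in $[R,2R]$ on which the mean of $|F|$ is at most $C\int|F|\,d\chi_R$, with $C$ absolute.

Expand $F(z)=\sum F_jz^j$ in the annulus. Cauchy's formula on these two circles gives, for $j\ge1$ and $a_-\le a\le a_+$,
$$|F_j|a^j\le CT^{-j}\int|F|\,d\chi_{Ta_+},\qquad |F_{-j}|a^{-j}\le C(2/T)^j\int|F|\,d\chi_{a_-/T}.$$
Summation over $j$ completes the proof. □

**Lemma 4.2.** *Let $m\ge1$, $M=2^m$, $K\ge1$ and $T=16C_0mMK^2$. Let $0<a_1<\dots<a_M$, and let $1\le N_1\le\dots\le N_M$ be integers. Suppose that the intervals*
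$$W_j=\Big[\frac{a_j}{16TN_j},\ 16TN_ja_j\Big]$$
*are pairwise disjoint. For every method and every $\delta$ there are an index $j$, a closed densely defined operator $L$, and vectors $x,x^\delta$ with*
$$L^*Lx=a_j^2x,\qquad\|x\|=K\delta,\qquad\|x-x^\delta\|\le\delta,$$
*for which the method uses more than $m$ inversions, or makes more than $N_j$ calls, or has error at least $Ka_j\delta/\sqrt2$.*

*Proof.* Put
$$\eta=\frac1{2M}\sum_{j=1}^M(\chi_{a_j/T}+\chi_{Ta_j}),\qquad \epsilon=\frac{2MC_0}T=\frac1{8mK^2}.$$
Let $e_a$ be the measure with mass $1/2$ at each of $\pm a$. While answering the calls we maintain the following objects.

* A block $J$ of consecutive indices, with $j=\min J$. After $i$ inversions it has $2^{m-i}$ elements. No number $|\alpha|^{-1/2}$, for $\alpha$ used so far, lies in the convex hull $W_J$ of the intervals indexed by $J$.
* An even measure $\nu=K^2e_{a_j}+\omega\eta$, where $|\omega-\frac12|\le i/(4m)$.
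* The polynomial $Q(s)=\prod(1+\alpha s^2)$, with one factor for each solve so far. We write $\mathcal R_1$ and $\mathcal R_2$ for the spaces of even and odd functions $P/Q$, where $P$ is a polynomial with $\deg P\le\deg Q$.
* For $\iota=1,2$, a linear map $U_\iota:\mathcal R_\iota\to H_\iota$ that is isometric for the norm of $L^2(\nu)$, and a finite dimensional subspace $Z_\iota\perp U_\iota\mathcal R_\iota$.

Initially $J=\{1,\dots,M\}$, $\omega=1/2$, $Q=1$ and $Z_1=Z_2=\{0\}$. Choose any isometry $U_1$ on the constants, and give the method the data $x^\delta=\delta U_11$.

We stop the construction as soon as the method returns its output, asks for an $(m+1)$st inversion, or asks for call number $N_j+1$, where $j$ is the current index. The last two requests are not answered. The index $j$ never decreases, so $Q$ always has at most $N_j$ quadratic factors.

Suppose that $F$ is bounded on $\mathbb R$ and has the form $P/|Q|^2$ there. Lemma 4.1 applies with $n=2N_j$, $a_-=a_j$ and $a_+=a_{\max J}$, and yields
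$$|F(a_{j'})-F_0|\le\epsilon\int|F|\,d\eta\qquad(j'\in J).\tag{8}$$

*A new inversion.* Suppose that the next call contains a new value $\alpha$. The two halves of $J$ have disjoint hulls, so one half $J'$ has $|\alpha|^{-1/2}\notin W_{J'}$. Let $j'=\min J'$.

Let $\mathcal V$ be the real space of bounded, real, even functions $P/|Q|^2$, where $Q$ does not yet contain the new factor. By (8), the functional $F\mapsto K^2(F(a_j)-F(a_{j'}))$ on $\mathcal V\subset L^1(\eta)$ has norm at most $2\epsilon K^2=1/(4m)$. By the Hahn–Banach theorem it equals $\int F\omega'\,d\eta$ for a real function $\omega'$ with $|\omega'|\le1/(4m)$. We may take $\omega'$ even.

Replace $J$ by $J'$ and $\nu$ by $K^2e_{a_{j'}}+(\omega+\omega')\eta$. The integral of every $F\in\mathcal V$ is unchanged. For $f,g\in\mathcal R_\iota$, the real and imaginary parts of $f\bar g$ lie in $\mathcal V$. Hence $U_1$ and $U_2$ remain isometric.

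*Answering a call.* Let $u\in H_\iota$ be the submitted vector. Adjoin to $Z_\iota$ the component of $u$ orthogonal to $U_\iota\mathcal R_\iota\oplus Z_\iota$. Then $u=U_\iota f+u_0$ with $f\in\mathcal R_\iota$ and $u_0\in Z_\iota$.

For a solve, multiply $Q$ by $1+\alpha s^2$. Extend $U_1,U_2$ isometrically to the enlarged spaces, keeping their ranges orthogonal to $Z_1,Z_2$. This is possible because $H_1,H_2$ are infinite dimensional. Return
$$U_\iota\big(f/(1+\alpha s^2)\big)+u_0.$$

For a call of $L^*$, the function $f$ is odd and $sf\in\mathcal R_1$; return $U_1(sf)$. For a call of $L$, return $U_2(sf)$ if $f(\infty)=0$, in which case $sf\in\mathcal R_2$. If $f(\infty)\ne0$, report that $u\notin\mathcal D(L)$.

If the method returns an output $y$, enlarge $Z_2$ in the same way, so that $y=U_2g+y_0$ with $g\in\mathcal R_2$ and $y_0\in Z_2$.

*The operator.* The construction stops after at most $N_M$ answered calls. Extend $U_1$ and $U_2$ to unitary maps from the even and odd parts of $L^2(\nu)$ onto $Z_1^\perp$ and $Z_2^\perp$, respectively. Define
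$$L(U_1f+u_0)=U_2(sf)\qquad(u_0\in Z_1)$$
for all even $f$ with $f,sf\in L^2(\nu)$. This operator is closed and densely defined. Its adjoint is multiplication by $s$ in the opposite direction and vanishes on $Z_2$.

All answers given are correct for this $L$. For the reports on the domain, note that $\omega\ge1/4$ and $\int s^2d\eta=\infty$. Thus the method, run on $L$ and $x^\delta$, behaves as in the construction.

Put $x=\delta U_1\mathbf 1_{\{\pm a_j\}}$. Then $L^*Lx=a_j^2x$ and $\|x\|=K\delta$, while
$$\|x-x^\delta\|^2=\delta^2\int\omega\,d\eta\le\delta^2.$$
If we stopped at an unanswered request, one of the first two alternatives holds. Otherwise, since $g$ is odd, (8) gives $|g(a_j)|\le\epsilon\|g\|_{L^2(\eta)}$. As $\epsilon\le1/(2K)$,
$$\begin{aligned}\|Lx-y\|^2&\ge K^2|\delta a_j-g(a_j)|^2+\tfrac14\|g\|_{L^2(\eta)}^2\\&\ge K^2\big(|\delta a_j-g(a_j)|^2+|g(a_j)|^2\big)\ge\tfrac12K^2\delta^2a_j^2.\end{aligned}$$
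□

We shall use this lemma with
$$a_j=\tfrac12(K\delta)^{-\xi_j},\qquad \xi_j=\frac1{2\mu_j+1}\in(0,1).\tag{9}$$
If $\delta$ is so small that $a_j\ge1$, then $K\delta(1+a_j^2)^{1/(2\xi_j)}\le1$. The vector $x$ of the lemma then belongs to $\mathcal M_{\mu_j,1}$, and the third alternative reads
$$\|Lx-y\|\ge\frac{K^{1-\xi_j}}{2\sqrt2}\,\delta^{2\mu_j/(2\mu_j+1)}.\tag{10}$$

**Theorem 4.1.** *Let $m\ge1$ and $\mu_0\ge0$, and consider a method that uses at most $m$ inversions. Suppose that for each $\mu>\mu_0$ its error is $O(\delta^{2\mu/(2\mu+1)})$ and its work is $O(\delta^{-\gamma(\mu)})$, where $\gamma(\mu)\ge0$. Suppose that these bounds are uniform in $L$, $x\in\mathcal M_{\mu,1}$ and $\|x-x^\delta\|\le\delta$. Then there is a nonempty set $\Xi\subset[0,1]$ of at most $2^m-1$ points such that*
$$\gamma(\mu)\ge\gamma_\Xi(\mu)\qquad\text{for all }\mu>\mu_0.$$

*Proof.* Consider the family of intervals
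$$[\xi-\gamma(\mu),\,\xi+\gamma(\mu)],\qquad \mu>\mu_0,\quad0<\xi\le\frac1{2\mu+1}.$$
Suppose that $M=2^m$ of them are pairwise disjoint, with centers $\xi_1<\dots<\xi_M$ and radii $\gamma_1,\dots,\gamma_M$. Define $\mu_j>\mu_0$ by (9).

The source sets are nested, so the work on $\mathcal M_{\mu_j,1}$ is $O(\delta^{-\gamma_i})$ for every $i\ge j$. Replacing $\gamma_j$ by $\min_{i\ge j}\gamma_i$, we may assume that $\gamma_1\le\dots\le\gamma_M$. The intervals remain disjoint.

Let $C\ge1$ be a common constant for the error and work bounds on these $M$ source sets. Choose $K\geq 1$ with $K^{1-\xi_M}>2\sqrt2\,C$. Put $N_j=\lceil C\delta^{-\gamma_j}\rceil$, and define $a_j$ by (9). Since $\xi_j+\gamma_j<\xi_{j+1}-\gamma_{j+1}$, the intervals $W_j$ are disjoint for small $\delta$. By (10), each alternative in Lemma 4.2 contradicts our assumptions.

Thus the family contains no $M$ pairwise disjoint intervals. Every finite subfamily can then be met by $M-1$ points. Indeed, by Gallai's greedy argument, one takes the least right endpoint, discards the intervals containing it, and repeats. The points may be moved into $[0,1]$, since all centers lie there. By compactness of $[0,1]^{M-1}$, one set $\Xi$ of at most $M-1$ points meets the whole family. This gives $\operatorname{dist}(\xi,\Xi)\le\gamma(\mu)$ for $0<\xi\le1/(2\mu+1)$, and by continuity also for $\xi=0$. □

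**Corollary 4.1.** *Among methods with at most $m$ inversions that have optimal order for every $\mu>\mu_0$, in the uniform sense of Theorem 4.1, the least work exponent valid for all these $\mu$ is*
$$h=\frac1{(2\mu_0+1)(2^{m+1}-2)}.$$

*Proof.* Theorem 3.1 with $\Xi=\{h,3h,\dots,(2^{m+1}-3)h\}$ attains $h$. Conversely, if $\gamma$ is a common exponent, Theorem 4.1 shows that $2^m-1$ closed intervals of length $2\gamma$ cover $[0,1/(2\mu_0+1)]$. Hence $\gamma\ge h$. □

## 5. A bounded range of smoothness

When $\mu$ is known to lie in a compact interval, we can determine the order of the work itself, and also let $m$ depend on $\delta$. Fix $0<\mu_*<\mu^*<\infty$ and put
$$\xi_-=\frac1{2\mu^*+1},\qquad\xi_+=\frac1{2\mu_*+1},\qquad h_m=\frac{\xi_+-\xi_-}{2^{m+1}-2}.$$

**Theorem 5.1.** *In the following statements $m\ge1$ and $\delta\le\delta_0$ are arbitrary, and the constants do not depend on $m$.*

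(a) *Given $\rho>0$, there are $C$ and $\delta_0$ such that the scheme of Section 3, with*
$$k_0=\lceil\xi_-\Lambda\rceil,\qquad\mathcal N=\{\lceil(\xi_-+(2i-1)h_m)\Lambda\rceil:\ 1\le i\le2^m-1\},$$
*has error at most $C\delta^{2\mu/(2\mu+1)}$ and work at most $C(m+\delta^{-h_m})$ on $\mathcal M_{\mu,\rho}$, for every $L$ and every $\mu\in[\mu_*,\mu^*]$.*

(b) *Given $C$, there are $c>0$ and $\delta_0$ with the following property. Suppose that a method has error at most $C\delta^{2\mu/(2\mu+1)}$ on $\mathcal M_{\mu,1}$, for every $L$ and every $\mu\in[\mu_*,\mu^*]$. If it uses at most $m$ inversions and at most $N\ge1$ calls on these inputs, then*
$$N\ge\frac{c}{m2^m}\,\delta^{-h_m}.$$

*Proof.* (a) Here $p_k\le\lceil1/\xi_-\rceil$ for all $k\ge k_0$, and $k_0\le\Lambda/q+1$. So (5) holds uniformly in $\mu$ and $m$, and Lemma 3.1 gives the error bound. Every point of $[\xi_-\Lambda,\xi_+\Lambda]$ is within $h_m\Lambda+1$ of a node. Thus $D\le h_m\Lambda+O(1)$, and Lemma 3.3 bounds the work.

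(b) Use (9) with $\xi_j=\xi_-+2(j-1)h_m$ for $1\le j\le2^m$, and take $N_j=N$. Choose $K\ge1$ with $K^{1-\xi_+}>2\sqrt2\,C$, and choose $\delta_0$ so that $a_1\ge1$. By (10), none of the alternatives in Lemma 4.2 can occur, so the intervals $W_j$ cannot be disjoint. Since $a_{j+1}/a_j=(K\delta)^{-2h_m}$, this means that
$$16TN\ge(K\delta)^{-h_m}\ge K^{-1}\delta^{-h_m}.$$
Now insert $T=16C_0m2^mK^2$. □

For fixed $m$ the least work is therefore of exact order $\delta^{-h_m}$. Taking $m=\lceil\log_2\Lambda\rceil$ in (a) gives work $O(\log\Lambda)$.

Conversely, suppose that the work of a method as in (b) is bounded by a fixed power of $\Lambda$. If $m\le\log_2\Lambda$, then (b) gives $\Lambda2^{-m}=O(\log\Lambda)$. In every case, therefore,
$$m\ge\log_2\Lambda-\log_2\log_2\Lambda-O(1).$$
Each inversion accounts for at least one call. Hence, with unlimited inversions, the least work is of exact order $\log\log(1/\delta)$.

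## 6. An illustration

Let $L$ be differentiation in $L^2[0,1]$, as in [3]. A solve is then the Neumann problem
$$u-\alpha u''=f,\qquad u'(0)=u'(1)=0,$$
and after discretization an inversion is the factorization of its matrix. For the gradient on a domain in higher dimensions, the factorization is typically the dominant expense.

The table compares work bounds that hold for all $\mu>1/2$. Every method listed has optimal order. The last three rows come from Corollary 4.1, and their values of $\alpha$ are given up to bounded factors.

| Method | Inversions | Values of $\alpha$ | Work |
|---|---|---|---|
| Iteration (1) with $\beta_n=1$ | 1 | $1$ | $O(\delta^{-1})$ |
| Conjugate gradients [11], [8] | 1 | $1$ | $O(\delta^{-1/2})$ |
| Section 3 | 1 | $\delta^{1/2}$ | $O(\delta^{-1/4})$ |
| Section 3 | 2 | $\delta^{1/2}$, then $\delta^{1/6}$ or $\delta^{5/6}$ | $O(\delta^{-1/12})$ |
| Section 3 | 3 | three of $\delta^{1/14},\delta^{3/14},\dots,\delta^{13/14}$ | $O(\delta^{-1/28})$ |

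With one inversion, the gain for rough vectors has a price for smooth ones. For $\Xi=\{\xi\}$, formula (4) becomes $\max(\xi,\,1/(2\mu+1)-\xi)$. The third row thus has a larger exponent than conjugate gradients when $\mu>3/2$, and Theorem 4.1 shows that this is unavoidable. A second inversion removes the drawback. For $\Xi=\{0,1/5,2/5\}$ the exponent is
$$\min\Big(\frac1{2\mu+1},\ \frac1{10}\Big)\qquad(\mu\ge1/2),$$
which never exceeds the conjugate gradient exponent.

All counts refer to exact arithmetic. The lower bounds do not cover randomized methods, or methods that exploit the structure of a particular operator, such as a known eigenbasis.
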